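# Gaussian Coupling Inequalities for Regression Quantiles and Their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the total variation distance between a regression quantile with $d$ coefficients and its normal approximation. The design is fixed, the quantile level is not extreme, and ties are broken lexicographically. The errors are independent, with densities that are positive, bounded and Lipschitz at the fitted quantile. If all leverages are $O(d/n)$, the distance is $O\big(d\sqrt{\min(d,\log n)/n}\big)$. The whole coefficient vector is therefore asymptotically normal when $d^2\log n=o(n)$, whereas Bahadur representations for general designs require about $d^3=o(n)$. For median regression the bound is squared, provided that the error densities have a common value and no linear term at zero and that ties are broken symmetrically. Examples show that both bounds are sharp up to the logarithm, and that $d^2=o(n)$ is necessary for a result covering all such designs.

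**Keywords:** Quantile coupling; Quantile regression; Least absolute deviations; Increasing dimension; Total variation; Robust function estimation

## 1 Introduction

Quantile coupling inequalities place a statistic and a normal random variable on one probability space so that the two are close. Zhou (2006) showed that symmetry gains a factor $n^{-1/2}$ in the classical inequalities, and announced the same gain for the sample median; see also Mason and Zhou (2012). The median coupling needs no moments. It is the basis of the robust nonparametric procedures of Brown, Cai and Zhou (2008) and Cai and Zhou (2009). Its accuracy is also beyond the reach of linearization. By Kiefer (1967), the standardized median differs from its linear term by $n^{-1/4}$, while the coupling has error $n^{-1/2}$ or $n^{-1}$. In this paper we show that these rates persist for the regression quantiles of Koenker and Bassett (1978), and we find their dependence on the number $d$ of coefficients up to a logarithm.

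How fast $d$ may grow in robust regression is a question going back to Huber (1973). For smooth losses, conditions near $d^2=o(n)$ or weaker are classical (Portnoy (1985), Mammen (1989)). For regression quantiles with a general design, the known results rest on the Bahadur representation. Welsh (1989) and He and Shao (2000) obtain normality of a single contrast when $d^3=o(n)$ up to logarithmic factors; see also Belloni et al. (2019) and Pan and Zhou (2021). He et al. (2023) reach the exponent $8/3$ by smoothing the estimator. More is known for special designs, such as Gaussian covariates (El Karoui et al. (2013)), locally supported bases (Cattaneo, Feng and Shigida (2024)) and panels (Galvao, Gu and Volgushev (2020)). For fixed $d$, De Angelis, Hall and Young (1993) give Edgeworth-type approximations. Portnoy (2012) attains the rate $n^{-1/2}$ up to logarithms for the regression quantile process, also for fixed $d$ and under a nonlattice type of condition on the design.

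We treat one quantile level. The design enters only through the Gaussian width of its standardized rows. The main bound is in total variation for the whole vector, and it allows heteroscedastic errors and a misspecified linear model.

Like Portnoy (2012), we start from the exact density of Koenker and Bassett. It involves the probability that a sum of signed design vectors falls in a small parallelepiped. A local limit theorem for each such probability is not available for an arbitrary design. We observe that the relevant sum of these probabilities is the *maximum* of a probability density, because a regression quantile is a maximum likelihood estimator under asymmetric Laplace errors. A maximum is at least as large as any smooth average, and a sharp lower bound for a density already controls total variation.

Section 2 states the results. Section 3 proves the lower bound and deduces the result for the symmetric case. Section 4 treats the general case. Section 5 contains the examples of sharpness and two applications.

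## 2 Basic Results

We first recall the median coupling (Zhou (2006), Example 3; Cai and Zhou (2009)). It is not used in the proofs.

**Proposition 1** *Let $n$ be odd, and let $\xi_1,\dots,\xi_n$ be i.i.d. with median zero and a density $f\in C^3$ such that $f(0)>0$ and $f'(0)=0$. The sample median can be coupled with a standard normal $Z$ so that*
$$\big|2\sqrt n f(0)\,\xi_{\rm med}-Z\big|\le \frac Cn(1+|Z|^3)\quad\text{when } |Z|\le\varepsilon\sqrt n,$$
*where $C,\varepsilon>0$ do not depend on $n$.*

Let $x_1,\dots,x_n$ be fixed vectors spanning $\mathbb R^d$, and let $X$ be the matrix with rows $x_i'$. Let $Y_1,\dots,Y_n$ be independent. Put $\rho_\tau(r)=r(\tau-1\{r<0\})$. The regression quantile $\hat\beta$ minimizes $\sum_i\rho_\tau(Y_i-x_i'b)$.

The minimizer need not be unique. We fix a basis $e_1,\dots,e_d$ of $\mathbb R^d$ and take the minimizer for which $(e_1'b,\dots,e_d'b)$ is lexicographically smallest. We say that ties are broken *symmetrically* if the whole basis is first multiplied by an independent fair random sign.

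**Condition A** *There are $\beta\in\mathbb R^d$ and $a\in(0,1/2)$ such that the distribution functions $F_i$ of $\xi_i=Y_i-x_i'\beta$ and the numbers $\tau_i=F_i(0)$ satisfy the following.*

(A1) *$a\le\tau_i\le1-a$ and $\sum_i(\tau_i-\tau)x_i=0$.*

(A2) *On $[-a,a]$, $F_i$ has a density $f_i$ with $a\le f_i(0)\le1/a$ and $|f_i(t)-f_i(0)|\le|t|/a$.*

The equation in (A1) says that $\beta$ is the population regression quantile. In a correctly specified model every $\tau_i$ equals $\tau$. Nothing is assumed about the tails. Define
$$\Sigma=\sum_i\tau_i(1-\tau_i)x_ix_i',\qquad J=\sum_if_i(0)x_ix_i',\qquad V=J^{-1}\Sigma J^{-1}.$$
The design is measured by
$$\Delta=d\,E\max_i(x_i'G)^2,\qquad G\sim N\big(0,(X'X)^{-1}\big).$$
If $h=\max_ix_i'(X'X)^{-1}x_i$ is the largest leverage, the usual bounds for Gaussian maxima give
$$hd\le\Delta\le Chd\,\min\{d,\log(2n)\}.\tag{1}$$
From now on $C$ and $c$ denote positive constants depending only on $a$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

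The first theorem gives the rate of Proposition 1 for least absolute deviation regression.

**Theorem 1** *In addition to Condition A, suppose that $\tau=\tau_i=1/2$ and that $|f_i(t)-f_0|\le t^2/a$ on $[-a,a]$, with one value $f_0$ for all $i$. If ties are broken symmetrically, then*
$$\big\|\mathcal L(\hat\beta)-N\big(\beta,(4f_0^2X'X)^{-1}\big)\big\|\le C\Delta .$$

Without the additional assumptions we obtain the square root of this bound.

**Theorem 2** *Under Condition A,*
$$\|\mathcal L(\hat\beta)-N(\beta,V)\|\le C\sqrt\Delta .$$

Equivalently, $\hat\beta$ can be coupled with a normal vector so that the two are *equal* outside an event of probability $C\Delta$ or $C\sqrt\Delta$. Unlike Proposition 1, these statements give no control on the exceptional event.

Suppose that $h=O(d/n)$. For fixed $d$ the two rates are $n^{-1}$ and $n^{-1/2}$, with no logarithm and no arithmetic condition on the design. For growing $d$ both bounds tend to zero when $d^2\log n=o(n)$. Random designs are covered by conditioning.

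For a single contrast the rule for ties is immaterial.

**Corollary 1** *Under Condition A, every measurable choice $\tilde\beta$ of a minimizer satisfies*
$$\sup_{\ell\ne0}\ \sup_y\Big|P\Big(\ell'(\tilde\beta-\beta)\le y\sqrt{\ell'V\ell}\Big)-\Phi(y)\Big|\le C\sqrt\Delta .$$

Proof: The number $\ell'\tilde\beta$ lies between the values of $\ell'\hat\beta$ obtained with $e_1=\ell$ and with $e_1=-\ell$. Apply Theorem 2 to both. ∎

The exponent 2 cannot be lowered, even for one contrast and symmetric errors.

**Theorem 3** *Let $\tau=1/2$ and $\gamma>0$. In each of the following cases there are designs with $h\sim d/n$ and $d^2/n\to\gamma^2$, and contrasts $\ell$, such that the minimizer is unique with probability tending to one and $\ell'(\hat\beta-\beta)/\sqrt{\ell'V\ell}$ has the stated limit law.*

(i) *The errors are i.i.d. exponential, centered at their median, and the limit is $N(\gamma/2,1)$.*

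(ii) *The errors are i.i.d. uniform on $[-1,1]$, and the limit is $\frac12N(-\gamma,1)+\frac12N(\gamma,1)$.*

As $\gamma\to0$, these limits are at distances of order $\gamma$ and $\gamma^2$ from $N(0,1)$. So Theorems 2 and 1 cannot hold with bounds of smaller order than $\sqrt{hd}$ and $hd$. We do not know whether $\Delta$ can always be replaced by $hd$.

## 3 Gaussian Coupling for the Symmetric Case

We first prove a lower bound for the density at the center. It is stated for arbitrary numbers $\tau_i\in[a,1-a]$, as Section 4 requires. Put $v_i=\tau_i(1-\tau_i)$, and let $\hat b$ be the lexicographic minimizer of
$$L(b)=\sum_i\rho_{\tau_i}(\xi_i-x_i'b).$$
Under (A1), replacing each $\tau_i$ by $\tau$ changes $L$ by a constant, so that $\hat b=\hat\beta-\beta$.

All statements are invariant under linear changes of the coordinates $b$. We may assume that $\Delta$ is below a small constant, since otherwise the bounds are trivial. Write $t_i=x_i'b$ and
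$$K_\delta=\{b:\max_i|t_i|<\delta\},\qquad R(b)=\sum_it_i^4+d\max_it_i^2 .$$
If $Z$ is centered normal with covariance at most $C(X'X)^{-1}$, then
$$ER(Z)\le C\Delta,\qquad P(Z\notin K_\delta)\le C\Delta/\delta^2 .\tag{2}$$
Indeed, $R$ is convex, so its mean increases with the covariance, and $E\sum_i(x_i'G)^4\le3hd$.

A *pattern* $\kappa$ consists of a set $B$ of $d$ indices with $\det X_B\neq0$, together with numbers $s_i\in\{0,1\}$ for $i\notin B$. A vector $r\in\mathbb R^n$ has pattern $\kappa$ if $r_i=0$ on $B$, $r_i<0$ when $s_i=1$, and $r_i>0$ when $s_i=0$. The *tile* of $\kappa$ is the open parallelepiped
$$T_\kappa=\Big\{\sum_{i=1}^n(s_i-\tau_i)x_i:\ 0<s_i<1\text{ for }i\in B\Big\}.$$
If $\xi-Xb$ has pattern $\kappa$, the subdifferential of $L$ at $b$ is the closure of $T_\kappa$. In that case, for each $z\in T_\kappa$, the point $b$ is the unique minimizer of $L(b)-z'b$.

Let $z_\epsilon=-\sum_j\epsilon^je_j$. A nonconstant affine function of $z_\epsilon$ is a nonzero polynomial in $\epsilon$. So for small $\epsilon>0$ the point $z_\epsilon$ is on the boundary of no tile, and
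$$\mathcal K=\{\kappa:z_\epsilon\in T_\kappa\}$$
does not depend on $\epsilon$. Nor does it depend on the $F_i$. For $\kappa\in\mathcal K$, letting $\epsilon\to0$ gives numbers $s_i\in[0,1]$, $i\in B$, such that
$$\sum_{i=1}^n(s_i-\tau_i)x_i=0 .\tag{3}$$

The next lemma is the density formula of Koenker and Bassett (1978), with ties taken into account.

**Lemma 1** *Suppose that each $F_i$ has a density $f_i$ on $(-\delta,\delta)$. On $K_\delta$ the law of $\hat b$ dominates the measure with density $g_F=\sum_{\kappa\in\mathcal K}g_{F,\kappa}$, where*
$$g_{F,\kappa}(b)=|\det X_B|\prod_{i\in B}f_i(t_i)\prod_{i\notin B}F_i(t_i)^{s_i}(1-F_i(t_i))^{1-s_i}.$$
*In particular $\int_{K_\delta}g_F\le1$.*

Proof: Suppose that $\xi-Xb$ has a pattern $\kappa\in\mathcal K$. Then $b=X_B^{-1}\xi_B$, and $b$ minimizes $L(b)+\sum_j\epsilon^je_j'b$ for all small $\epsilon$. Hence $b=\hat b$. The residual vector at $\hat b$ has at most one pattern, so these events are disjoint for different $\kappa$. Condition on $\xi_B$ and substitute $\xi_B=X_Bb$. ∎

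Define
$$m_\kappa=|\det X_B|\prod_{i\in B}v_i\prod_{i\notin B}\tau_i^{s_i}(1-\tau_i)^{1-s_i},\qquad M=\sum_{\kappa\in\mathcal K}m_\kappa,\qquad p(z)=\sum_{\kappa:\,z\in T_\kappa}m_\kappa .$$
The following inequality replaces a local limit theorem.

**Lemma 2** *For every $z\in\mathbb R^d$ we have $p(z)\le M$.*

Proof: Let $q(r)=\prod_iv_i\exp(-\rho_{\tau_i}(r_i))$. Its $i$th factor is a probability density with value $v_i$ at zero and mass $\tau_i$ on the negative half-line. Let $\mathcal Y$ be the orthogonal complement of the column space of $X$. Normalize Lebesgue measure on $\mathcal Y$ so that $d\xi=dy\,db$ for $\xi=y+Xb$.

For a pattern $\kappa$, put $r(y)=y-XX_B^{-1}y_B$. The map $y\mapsto r(y)_{B^c}$ is a linear bijection, and $dy=|\det X_B|\,dr_{B^c}$. If $C_\kappa$ is the set of $y$ for which $r(y)$ has pattern $\kappa$, it follows that
$$m_\kappa=\int_{C_\kappa}q(r(y))\,dy .$$
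The sets $C_\kappa$ with $z\in T_\kappa$ are disjoint, by uniqueness of the minimizer of $L(b)-z'b$ for the data $y$. Therefore
$$p(z)\le\int_{\mathcal Y}\max_bq(y-Xb)\,dy.\tag{4}$$

We show that the right side equals $M$. If $\kappa\in\mathcal K$ and $y\in C_\kappa$, then $X_B^{-1}y_B$ minimizes $L$, and so $q(r(y))=\max_bq(y-Xb)$. It remains to see that these sets cover almost all of $\mathcal Y$.

For small $\epsilon$, the function $L(b)-z_\epsilon'b$ is convex, piecewise linear and coercive. It has a minimizer at which the residuals of $d$ linearly independent rows vanish. For almost every $y$ no other residual vanishes there, so the residual vector has a pattern $\kappa$. Optimality puts $z_\epsilon$ in the closure of $T_\kappa$, hence in $T_\kappa$. Thus $\kappa\in\mathcal K$. ∎

**Remark 1** *The principle behind (4) is classical: among equivariant estimators, maximum likelihood has the largest density at the true value (cf. Pitman (1939)). For $d=1$, $p$ is a multiple of the zero-bias density of Goldstein and Reinert (1997), which is known to be unimodal about zero.*

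We shall use the Brascamp–Lieb inequality in the geometric form of Ball (1989). If $w_i$ are unit vectors and $\sum_ic_iw_iw_i'=I$ with $c_i>0$, then for nonnegative measurable $H_i$,
$$E\prod_iH_i(w_i'Z)^{c_i}\le\prod_i\big(EH_i(N)\big)^{c_i},\qquad Z\sim N(0,I),\quad N\sim N(0,1).\tag{5}$$

**Theorem 4** *If $\tau_i\in[a,1-a]$ and $\sum_iv_ix_ix_i'=I$, then*
$$M\ge(2\pi)^{-d/2}(1-C\Delta).$$

Proof: Discard any zero rows, and put $c_i=v_i|x_i|^2$. Then $\sum_ic_i=d$, $|x_i|^2\le Ch$ and $X'X\preceq CI$. By the Cauchy–Binet formula, the weights $(\det X_B)^2\prod_{i\in B}v_i$ define a random set $B$, and
$$E_B\prod_{i\in B}\mu_i=\det\Big(\sum_i\mu_iv_ix_ix_i'\Big).\tag{6}$$
Expanding (6) at $\mu_i=1$ gives
$$P(i\in B)=c_i,\qquad P(i,j\in B)=c_ic_j-v_iv_j(x_i'x_j)^2\quad(i\ne j).\tag{7}$$
Given $B$, let the $s_i$ be independent, uniform on $(0,1)$ for $i\in B$ and Bernoulli$(\tau_i)$ otherwise. Since $T_\kappa$ has volume $|\det X_B|$, the vector $\sum_i(s_i-\tau_i)x_i$ has density $p$.

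Let $\hat p(u)$ be its characteristic function, and in this proof write $t_i=x_i'u$. For $|t|\le1$, the logarithm of the characteristic function of $s_i-\tau_i$ is
$$-\tfrac12v_it^2+\mathrm i\gamma_it^3+O(t^4)\quad(i\notin B),\qquad \mathrm i\alpha_it+O(t^2)\quad(i\in B),$$
where the $\gamma_i$ are real and bounded, and $\alpha_i=1/2-\tau_i$. Thus on $K_1$,
$$\hat p(u)=e^{-|u|^2/2}E_B\exp(\mathrm i\Theta+W),$$
where, for some $A=A(a)\ge1$,
$$\Theta=\sum_i\gamma_it_i^3+\sum_{i\in B}\alpha_it_i,\qquad |W|\le U:=A\sum_iv_it_i^4+A\sum_{i\in B}t_i^2 .$$

Fix $\delta$ by $A\delta^2=1/8$. Let $\psi\ge0$ be a Lipschitz function vanishing outside $K_{\delta/2}$, with $\|\psi\|_2=1$, and put $k(u)=\int\psi(y+u)\psi(y)\,dy$. Then $0\le k\le1$, and $k$ vanishes outside $K_\delta$. Also $k$ is the characteristic function of an even probability density $\nu$, proportional to $|\hat\psi|^2$. By Lemma 2 and Fourier inversion,
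$$M\ge\int p\,\nu=(2\pi)^{-d}\int k(u)\operatorname{Re}\hat p(u)\,du .$$
Since $\operatorname{Re}e^{\mathrm i\Theta+W}\ge1-\Theta^2/2-(e^U-1)$, we obtain
$$(2\pi)^{d/2}M\ge Ek(Z)-\tfrac12E\Theta^2-E\big[(e^U-1)1_{K_\delta}(Z)\big].\tag{8}$$
Here $u=Z\sim N(0,I)$ is independent of $B$. We bound the three terms in turn.

*The first term.* Write $\|u\|_*=\max_i|x_i'u|$ and $\sigma=\delta/(4E\|Z\|_*)$. Take
$$\psi(u)\propto e^{-|u|^2/(4\sigma^2)}\big(1-2\|u\|_*/\delta\big)_+ .$$
Jensen's inequality gives $E(1-2\sigma\|Z\|_*/\delta)_+^2\ge1/4$. The gradient of the unnormalized function has length at most $e^{-|u|^2/(4\sigma^2)}\big(|u|/(2\sigma^2)+2\max_i|x_i|/\delta\big)$. Hence
$$\|\nabla\psi\|_2^2\le8\Big(\frac d{4\sigma^2}+\frac{4\max_i|x_i|^2}{\delta^2}\Big)\le C\Delta .$$
It follows that
$$1-Ek(Z)=\tfrac12E\|\psi(\cdot+Z)-\psi\|_2^2\le\tfrac12E\|Z'\nabla\psi\|_2^2=\tfrac12\|\nabla\psi\|_2^2\le C\Delta .$$

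*The second term.* The cubic part of $\Theta$ has mean zero. By the Gaussian Poincaré inequality its variance is at most
$$9E\Big|\sum_i\gamma_it_i^2x_i\Big|^2\le CE\sum_it_i^4\le Chd .$$
By (7), the linear part has second moment
$$E_B\Big|\sum_{i\in B}\alpha_ix_i\Big|^2=\sum_ic_i\alpha_i^2|x_i|^2+\Big|\sum_ic_i\alpha_ix_i\Big|^2-\sum_{i,j}v_iv_j\alpha_i\alpha_j(x_i'x_j)^3 .$$
The double sum is the squared norm of $\sum_iv_i\alpha_ix_i^{\otimes3}$, so it is nonnegative. The other two terms are at most $C\sum_ic_i^2\le Chd$.

*The third term.* Use (6) and the inequality $\det(I+Q)\le e^{\operatorname{tr}Q}$ for $Q\succeq0$. On $K_\delta$ they give
$$E_B\prod_{i\in B}e^{At_i^2}\le\exp\Big(\sum_ic_i(e^{At_i^2}-1)\Big)\le\exp\Big(2A\sum_ic_it_i^2\Big).$$
So on $K_\delta$ we have $E_Be^U\le\prod_iH_i(t_i/|x_i|)^{c_i}$, where
$$\log H_i(y)=Ay^2\min\{|x_i|^2y^2,\delta^2\}+2A|x_i|^2y^2\ge0 .$$
As $h$ is small, $\log H_i(y)\le y^2/4$. Also $\log H_i(y)\le Ch(y^2+y^4)$. Since $H_i\le1+H_i\log H_i$, these bounds give $EH_i(N)\le1+Ch$. By (5) with $w_i=x_i/|x_i|$, and since $H_i\ge1$, the third term is at most $e^{Chd}-1\le Chd$.

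The theorem now follows from (8) and (1). ∎

**Remark 2** *When all $\tau_i=1/2$, the integral in (4) is proportional to the volume of a projection of the $\ell_1^n$ ball of codimension $d$. For codimension one, the connection between such volumes and sums of random signs is studied in Barthe and Naor (2002).*

Proof of Theorem 1: Rescale the responses and change coordinates so that $f_0=1/4$ and $X'X=4I$. The target law for $\hat b$ then has the standard normal density $\varphi$.

Let $\bar\kappa$ be the pattern obtained from $\kappa$ by replacing each $s_i$ by $1-s_i$. Then $T_{\bar\kappa}=-T_\kappa$. So reversing the basis $e_1,\dots,e_d$ replaces $\mathcal K$ by $\{\bar\kappa:\kappa\in\mathcal K\}$. By Lemma 1, on $K_\delta$ the law of $\hat b$ dominates the density
$$g=\sum_{\kappa\in\mathcal K}\frac{g_{F,\kappa}+g_{F,\bar\kappa}}2\ge\sum_{\kappa\in\mathcal K}m_\kappa\prod_{i\in B}4f_i(t_i)\prod_{i\notin B}\sqrt{4F_i(t_i)(1-F_i(t_i))},$$
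where we have replaced arithmetic by geometric means. For $|t|\le\delta$, with $\delta=\delta(a)$ small, we have $4f_i(t)\ge e^{-Ct^2}$ and
$$4F_i(t)(1-F_i(t))=1-(2F_i(t)-1)^2\ge\exp(-t^2/4-Ct^4).$$
Since $\sum_it_i^2=4|b|^2$, Theorem 4 gives
$$g(b)\ge(1-C\Delta)\,\varphi(b)\,e^{-CR(b)},\qquad b\in K_\delta.$$
The total variation distance is at most $\int(\varphi-g1_{K_\delta})_+$, which is at most $C\Delta$ by (2). ∎

## 4 Gaussian Coupling for the General Case

Lemma 2 is tied to errors whose densities at zero are proportional to $v_i$. We first treat errors for which this holds approximately. A mixture representation then reduces the general case to that one.

**Proposition 2** *Let $\tau_i\in[a,1-a]$, and let $\hat b$ be as in Section 3. Suppose that $F_i$ has a density on $[-a,a]$ and that, for some $\epsilon_i\ge0$,*
$$|F_i(0)-\tau_i|\le\epsilon_i^2/a,\qquad|f_i(t)-v_i|\le(|t|+\epsilon_i)/a\quad(|t|\le a).$$
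*Put $\eta=\Delta+\sum_i\epsilon_i^4+d\max_i\epsilon_i^2$. Then*
$$\Big\|\mathcal L(\hat b)-N\Big(0,\big(\textstyle\sum_iv_ix_ix_i'\big)^{-1}\Big)\Big\|\le C\sqrt\eta .$$

Proof: We may assume that $\sum_iv_ix_ix_i'=I$ and that $\eta$ is small. Consider the logistic distribution functions and the Bernoulli cumulant functions
$$\Lambda_i(t)=\frac{\tau_ie^t}{1-\tau_i+\tau_ie^t},\qquad\lambda_i(t)=\log(1-\tau_i+\tau_ie^t)-\tau_it .$$
Since $\Lambda_i'=\Lambda_i(1-\Lambda_i)$, equation (3) gives, for $\kappa\in\mathcal K$,
$$g_{\Lambda,\kappa}(b)=m_\kappa\exp\Big(\sum_{i\in B}\big[(1-\tau_i-s_i)t_i-\lambda_i(t_i)\big]-\sum_{i=1}^n\lambda_i(t_i)\Big).$$
We have $\lambda_i(t)\le t^2/8$ and $\lambda_i(t)+\lambda_i(-t)\le v_it^2+Ct^4$. The linear terms cancel between $b$ and $-b$, and so
$$\sqrt{g_{\Lambda,\kappa}(b)\,g_{\Lambda,\kappa}(-b)}\ge m_\kappa\exp\big(-|b|^2/2-CR(b)\big).\tag{9}$$

Let $D_i=F_i-\Lambda_i$. On $[-a,a]$ we have $|D_i(t)|\le C(t^2+\epsilon_i^2)$ and $|D_i'(t)|\le C(|t|+\epsilon_i)$. Choose $\delta=\delta(a)$ so that $|D_i|\le\frac12\min(\Lambda_i,1-\Lambda_i)$ and $|D_i'|\le\frac12\Lambda_i'$ on $[-\delta,\delta]$. On this interval $\Lambda_i-D_i$ is increasing with values in $(0,1)$. Extend it to a distribution function $F_i^*$.

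Apply the identity $(y+z)(y-z)=y^2-z^2$ to each factor in Lemma 1. For $b\in K_\delta$ this gives
$$\sqrt{g_{F,\kappa}(b)\,g_{F^*,\kappa}(b)}\ge g_{\Lambda,\kappa}(b)\exp\Big(-C\sum_i(t_i^4+\epsilon_i^4)-C\sum_{i\in B}(t_i^2+\epsilon_i^2)\Big).$$
Combine this with (9), sum over $\kappa$ using Hölder's inequality, and apply Theorem 4. We obtain
$$\big[g_F(b)\,g_F(-b)\,g_{F^*}(b)\,g_{F^*}(-b)\big]^{1/4}\ge\varphi(b)\exp\big(-CR(b)-C\eta\big),\qquad b\in K_\delta.\tag{10}$$

Let $\varphi_\delta$ be the standard normal density conditioned on $K_\delta$. Consider the four numbers $\int\varphi_\delta\log(\varphi_\delta/g)$, where $g$ runs through the four functions on the left of (10). By (10) and (2), their sum is at most $C\eta$. Each is nonnegative, because $\int_{K_\delta}g\le1$ by Lemma 1. Hence each is at most $C\eta$.

In particular, the relative entropy of $\varphi_\delta$ with respect to $\mathcal L(\hat b)$ is at most $C\eta$. Pinsker's inequality and (2) complete the proof. ∎

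Pinsker's inequality also shows that, for matrices with eigenvalues in $[c,C]$,
$$\|N(\theta,\Gamma_1)-N(\theta,\Gamma_2)\|\le C\|\Gamma_1-\Gamma_2\|_{\rm F},\tag{11}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The next lemma uses the standard comparison of Fisher information with a Stein kernel (cf. Ledoux, Nourdin and Peccati (2015)).

**Lemma 3** *Let the $s_i$ be independent Bernoulli$(\tau_i)$ variables with $\tau_i\in[a,1-a]$. Suppose that $\sum_ix_ix_i'\preceq I$ and $cI\preceq\Gamma\preceq CI$. Let $W$ be the sum of $\sum_i(s_i-\tau_i)x_i$ and an independent $N(0,\Gamma)$ vector, and let $\Omega$ be its covariance. Then*
$$\|\mathcal L(W)-N(0,\Omega)\|^2\le C\sum_i|x_i|^4 .$$

Proof: Put $\sigma^2=c/2$ and $\zeta_i=s_i-\tau_i+\sigma N_i$, with independent standard normal $N_i$. We may write $W=\sum_i\zeta_ix_i+G_0$, where $G_0\sim N(0,\Gamma_0)$ is independent and $\Gamma_0\succeq\sigma^2I$.

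Let $q_i$ be the density of $\zeta_i$, and let $q_i^*$ be the density obtained when $s_i$ is replaced by a uniform variable on $(0,1)$. For smooth compactly supported $\phi$,
$$E(s_i-\tau_i)\phi(s_i)=v_i\int_0^1\phi'(s)\,ds.$$
Together with Gaussian integration by parts, this gives
$$E\zeta_i\phi(\zeta_i)=E\omega_i\phi'(\zeta_i),\qquad\omega_i=\sigma^2+v_iq_i^*(\zeta_i)/q_i(\zeta_i).$$
For $0\le s\le1$ we have $(y-s)^2\ge\min\{y^2,(y-1)^2\}-1$. Hence $q_i^*\le Cq_i$, and $\omega_i\le C$. By independence, $T=\sum_i(\omega_i-E\omega_i)x_ix_i'$ satisfies $E\|T\|_{\rm F}^2\le C\sum_i|x_i|^4$.

For a test function $\phi$ on $\mathbb R^d$,
$$E\,W\phi(W)=E(\Omega+T)\nabla\phi(W)=\Omega\,E\nabla\phi(W)+E\big[T\Gamma_0^{-1}G_0\,\phi(W)\big].$$
So the density $q$ of $W$ satisfies $W+\Omega\nabla\log q(W)=E[T\Gamma_0^{-1}G_0\mid W]$. The Fisher information of $W$ relative to $N(0,\Omega)$ is therefore at most $CE\|T\|_{\rm F}^2$. Apply the Gaussian logarithmic Sobolev inequality and Pinsker's inequality. ∎

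Proof of Theorem 2: Take $X'X=I$, so that $|x_i|^2\le h$. Multiply the responses by $2/a^2$. This changes only the constants in Condition A, and now
$$\pi_i:=f_i(0)/v_i\in[c,1].$$

*A mixture representation.* Fix $\delta=\delta(a)$ so small that (A2) applies on $[-\delta,\delta]$ and this interval has $F_i$-mass at most $\pi_iv_i/2$. Let $m_i^-$ and $m_i^+$ be the masses of its two halves. Let $F_i^-$ and $F_i^+$ be the laws of $\xi_i$ given $\xi_i<-\delta$ and given $\xi_i>\delta$. Define probability measures
$$F_i^1=\pi_i^{-1}F_i|_{[-\delta,\delta]}+(\tau_i-m_i^-/\pi_i)F_i^-+(1-\tau_i-m_i^+/\pi_i)F_i^+,$$
$$F_i^0=\tau_iF_i^-+(1-\tau_i)F_i^+ .$$
Then $F_i=\pi_iF_i^1+(1-\pi_i)F_i^0$. Moreover $F_i^1(0)=\tau_i$, and $F_i^1$ has density $v_i+O(|t|)$ on $[-\delta,\delta]$.

Generate the errors from these mixtures, and let $S$ be the set of indices drawn from $F_i^1$. For $i\notin S$ put $s_i=1\{\xi_i<0\}$. Given $S$, these are independent Bernoulli$(\tau_i)$ variables. Since $|\xi_i|>\delta$ for $i\notin S$, on $K_\delta$ the function $L$ agrees up to a constant with
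$$L_S(b)=\sum_{i\in S}\rho_{\tau_i}(\xi_i-x_i'b)-z'b,\qquad z=-\sum_{i\notin S}(s_i-\tau_i)x_i .$$

The matrix $\Sigma_S=\sum_{i\in S}v_ix_ix_i'$ satisfies
$$E\Sigma_S=J,\qquad E\|\Sigma_S-J\|_{\rm F}^2\le\sum_i|x_i|^4\le\Delta.\tag{12}$$
So $\Sigma_S\succeq J/2\succeq cI$ outside an event of probability $C\Delta$. Fix such a set $S$.

Put $\theta=\Sigma_S^{-1}z$ and $u_i=x_i'\theta$. A centered variable bounded by one is dominated in convex order by a random sign, and hence by $N(0,\pi/2)$. Since $R$ is convex, (2) gives
$$E[R(\theta)\mid S]\le C\Delta.\tag{13}$$

*The conditional law.* We claim that
$$\big\|\mathcal L(\hat b\mid S,\xi_{S^c})-N(\theta,\Sigma_S^{-1})\big\|\le C\sqrt{\Delta+R(\theta)}.\tag{14}$$
We may suppose that $\max_i|u_i|$ is below a small constant, as otherwise (14) is trivial.

Put $\tilde\tau_i=\tau_i+v_iu_i$ and $\tilde v_i=\tilde\tau_i(1-\tilde\tau_i)$. Since $\sum_{i\in S}(\tilde\tau_i-\tau_i)x_i=z$, we have
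$$L_S(\theta+b)=\sum_{i\in S}\rho_{\tilde\tau_i}(\xi_i-u_i-x_i'b)+\text{constant}.$$
The distribution function of $\xi_i-u_i$ has value $\tilde\tau_i+O(u_i^2)$ at zero. Its density is $\tilde v_i+O(|t|+|u_i|)$ for $|t|\le\delta/2$. Because $X_S'X_S\succeq cI$, the quantity $\Delta$ for the design $X_S$ is at most $C\Delta$.

Let $\tilde b$ be the lexicographic minimizer of $L_S$, and put $\tilde\Sigma_S=\sum_{i\in S}\tilde v_ix_ix_i'$. Apply Proposition 2 with $\epsilon_i=|u_i|$ and a smaller value of $a$. It shows that the conditional law of $\tilde b$ is within $C\sqrt{\Delta+R(\theta)}$ of $N(\theta,\tilde\Sigma_S^{-1})$. Also
$$\|\tilde\Sigma_S-\Sigma_S\|_{\rm F}\le\sqrt d\,\max_i|u_i|\le\sqrt{R(\theta)}.$$
By (11), therefore, (14) holds with $\tilde b$ in place of $\hat b$.

By (2), it follows that $\tilde b\in K_\delta$ except with conditional probability $C\sqrt{\Delta+R(\theta)}$. For a convex function, a local lexicographic minimizer is a global one. So $\hat b=\tilde b$ whenever $\tilde b\in K_\delta$, and (14) follows.

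*Removing the conditioning.* Average (14) over $\xi_{S^c}$ and use (13). Given $S$, the law of $\hat b$ is then within $C\sqrt\Delta$ of that of $\Sigma_S^{-1}W$, where $W$ is the sum of $z$ and an independent $N(0,\Sigma_S)$ vector. The covariance of $W$ is exactly $\Sigma$. By Lemma 3,
$$\big\|\mathcal L(\hat b\mid S)-N(0,\Sigma_S^{-1}\Sigma\,\Sigma_S^{-1})\big\|\le C\sqrt\Delta .$$
By (11), this normal law is within $C\|\Sigma_S-J\|_{\rm F}$ of $N(0,V)$. Average over $S$ and use (12). ∎

## 5 Some Examples

The first example proves Theorem 3. The other two are applications of Theorem 2.

**Example 1: The one-way layout.** Take $d$ groups of $m$ observations, with $x_i$ the $j$th coordinate vector in group $j$. Let $d,m\to\infty$ with $d/m\to\gamma^2$, and take $\ell=(1,\dots,1)'$ and $\beta=0$. Both error laws in Theorem 3 have density $1/2$ at zero. The standardized contrast is therefore $\sqrt{m/d}\sum_j\hat\beta_j$.

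For (i), let $m=2k+1$. Each $\hat\beta_j$ is a sample median. It is distributed as $\sum_{l=k+1}^{m}E_l/l-\log2$, where the $E_l$ are independent standard exponentials. Thus $\sqrt m\hat\beta_j$ has mean $(1+o(1))/(2\sqrt m)$, variance $1+o(1)$ and bounded fourth moment. Lyapunov's theorem gives the limit $N(\gamma/2,1)$.

For (ii), let $m=2k$, and add one observation with $x_0=d^{-2}\ell$. This changes $h$ and $\ell'V\ell$ only by factors $1+o(1)$. Suppose that $|\xi_0|>2/d$, which has probability tending to one. Near $[-1,1]^d$ the new observation then adds $-\frac12\operatorname{sgn}(\xi_0)\,d^{-2}\sum_jb_j$ and a constant to the objective. So the minimizer is unique. It consists of all the upper medians if $\xi_0>0$, and of all the lower medians if $\xi_0<0$.

Multiplied by $\sqrt m$, these have means $\pm\sqrt m/(m+1)$, variance $1+o(1)$ and bounded fourth moments. Given the sign of $\xi_0$, the limit is thus $N(\pm\gamma,1)$. This proves Theorem 3. ∎

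**Example 2: Panel quantile regression with fixed effects.** Let $Y_{jt}=\alpha_j+w_{jt}'\vartheta+\xi_{jt}$ for $j\le N$ and $t\le T$, with independent errors satisfying Condition A. Suppose that the regressors $w_{jt}$ are bounded and of fixed dimension. Suppose also that the smallest eigenvalue of
$$(NT)^{-1}\sum_{j,t}(w_{jt}-\bar w_j)(w_{jt}-\bar w_j)'$$
is bounded away from zero.

Each Gaussian fitted value in the definition of $\Delta$ is the sum of one of $N$ variables with law $N(0,1/T)$ and a term uniformly of order $(NT)^{-1/2}$. Hence $\Delta=O(N\log(2N)/T)$. Theorem 2 gives a normal approximation for the slope and all $N$ individual effects jointly, with total variation error
$$O\big(\sqrt{N\log(2N)/T}\big).$$
For the slope, Galvao, Gu and Volgushev (2020) reached the condition $N/T\to0$ up to logarithms, by an argument specific to panels.

**Example 3: Robust nonparametric regression.** Let $Y_i=\mu(i/n)+\varepsilon_i$. Suppose that the errors are i.i.d. with median zero and a density $f$ that is $C^2$ near zero, with $f(0)>0$ and $f'(0)=0$. Cauchy errors are included.

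Fit $d$ basis functions by least absolute deviations. Let $\beta$ be the least squares coefficient vector of the noiseless values $\mu(i/n)$. Let $r_i$ be the residuals of that noiseless fit, and put $\bar r=\max_i|r_i|$. Then, with a constant depending only on the error law,
$$\big\|\mathcal L(\hat\beta)-N\big(\beta,(4f(0)^2X'X)^{-1}\big)\big\|\le C\big(\sqrt\Delta+\sqrt n\,\bar r^{\,3}+\sqrt d\,\bar r^{\,2}\big).\tag{15}$$

To see this, we may assume that $\bar r$ is small. The numbers $\tau_i=1/2-f(0)r_i$ satisfy the equation in (A1), because $X'r=0$. The errors $\xi_i=r_i+\varepsilon_i$ have $F_i(0)=\tau_i+O(\bar r^3)$. Reweight the two tails of $F_i$, outside a fixed neighborhood of zero, so that $F_i(0)=\tau_i$ exactly. The likelihood ratio for each observation is $1+O(\bar r^3)$, so the law of the sample moves by $O(\sqrt n\,\bar r^3)$.

Theorem 2 applies to the new law. Since $f_i(0)=f(0)+O(\bar r^2)$ and $v_i=1/4+O(\bar r^2)$, the covariance may be replaced by that in (15) at a cost $O(\sqrt d\,\bar r^2)$, by (11).

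The normal law in (15) is the exact law of the least squares estimator under Gaussian noise of variance $1/(4f(0)^2)$. Take the trigonometric basis with $d$ odd, for which $h=d/n$. Over a periodic Hölder ball of order $\alpha$ we have $\bar r=O(d^{-\alpha}\log d)$. With $d\sim\sqrt n/\log n$, the bound (15) tends to zero for every $\alpha>1/3$. So any Gaussian procedure based on these coefficients has asymptotically the same risk, for uniformly bounded losses, when it is applied to $\hat\beta$.

The equivalence for binned medians in Cai and Zhou (2009) assumes $\alpha>3/4$. It retains more coefficients than ours, and it allows polynomially bounded losses.
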